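# Universal Maps of Variations for Control-Affine Hybrid Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Hybrid Necessary Principle uses families of controls whose difference quotients converge weak\* as Radon measures. For uniformly bounded controls on a fixed interval and every integer $k\ge1$, we determine exactly which families make the endpoint of every $C^k$ control-affine system differentiable. The derivative is always given by a Radon measure, independent of the system, with values in the Lie brackets of nesting depth at most $k$. The main step computes, up to constants, the largest distance between the endpoints that two controls produce in systems of unit $C^k$ norm and large enough dimension. We deduce a necessary principle for control-affine hybrid problems with fixed switching times.**

*Index Terms*— **Optimal control, maps of variations, Lie brackets, Hall bases, Whitney extension**

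## I. INTRODUCTION

The subject of this paper is the class of variations that can be used in necessary conditions for hybrid systems. We work with the model of Garavello and Piccoli [5], [6], where the controls available in a location may depend on the points at which the switching occurred. Without such a dependence, needle variations lead to a Hybrid Maximum Principle, see [16]. With it, moving a switching point forces a change of the later controls. The resulting family of controls is dictated by the switching rule, whatever the dynamics, and one must know whether it produces differentiable endpoints. The Hybrid Necessary Principle (HNP) of [5], [6] is stated for "maps of variations", whose difference quotients are required, following [12], to converge weak\* as Radon measures. Simple rules violate this requirement, for instance a state-dependent delay of a control of unbounded variation.

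We ask what the exact requirement is. Call a uniformly bounded family of controls a $C^k$ *variation* if it makes the endpoint of every $C^k$ control-affine system differentiable. For each finite $k\ge1$ we characterize these families by conditions on the controls alone (Theorem 2). The class is strictly larger than that of weak\* differentiable families, and it grows with $k$. Yet the derivative is always represented by a Radon measure. This measure takes values in the Lie brackets of *height*, or nesting depth, at most $k$.

The proof rests on a two-sided stability estimate (Theorem 1). Consider the largest distance between the endpoints produced by two bounded measurable controls, over all control-affine systems of unit $C^k$ norm in a sufficiently large dimension. We show that it is comparable to an explicit expression in finitely many iterated integrals.

It is classical that specially designed variations generate brackets, see [9], [10], [11]. Upper error bounds for expansions of trajectories, under finite regularity and, for a single input, in weak norms of the control, are proved in [1]. Our upper bound uses an Euler-type expansion in the spirit of [3]. Perturbations of higher iterated integrals serve as tangent directions to rough path space in [7], [13]. These works give constructions, sufficient conditions and upper bounds. To our knowledge, the matching lower bound and the resulting necessary and sufficient condition are new.

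The two bounds meet because we use Sussmann's product expansion [15] in a Hall basis ordered by height rather than by length, which is allowed by [17]. Counting the regularity of a bracket by nesting depth is customary in nonsmooth geometric control, see [4]. Testing lifted paths against one-forms is an idea used in [2] to prove uniqueness of the signature.

Section II introduces variations and Hall coordinates. Section III proves the two-sided estimate and Section IV the characterization. Section V derives the necessary principle and gives an example.

## II. BASIC DEFINITIONS AND HALL COORDINATES

Fix integers $k,m\ge1$ and numbers $R\ge1$, $T>0$. Unless otherwise stated, constants $C$ depend only on these data.

*Definition 1:* A *control* is a measurable map $u=(u_0,\dots,u_m)$ on $[0,T]$ with $u_0\equiv1$ and $|u_j|\le R$. A $C^k$ *system* on $\mathbb R^d$ is a tuple $f=(f_0,\dots,f_m)$ of vector fields with bounded continuous derivatives of orders $0,\dots,k$.

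We write $f_u=\sum_ju_jf_j$, and likewise for any family indexed by $j$. We denote by $x^u$ a solution of $\dot x=f_{u(t)}(x)$, and by $M(t,s)$ the fundamental matrix of $\dot y=Df_{u(t)}(x^u(t))y$.

*Remark 1:* Dynamics $f_0(x)+\sum_{j\ge1}\phi_j(\omega)f_j(x)$, with input $\omega$ and bounded Borel $\phi_j$, are covered by setting $u_j=\phi_j(\omega)$. This includes finite control sets and polynomial dependence on a bounded input. We do not treat more general dependence on the control.

Let $\Theta\subset\mathbb R^l$ be a closed convex cone with nonempty interior. Families are indexed by the $\theta\in\Theta$ near $0$. A function of $\theta$ is called *differentiable* if it equals its value at $0$, plus a linear function of $\theta$, plus $o(|\theta|)$. A family $\zeta^\theta$ in $L^1(0,T)$ is *weak\* differentiable* if $\int\varphi\zeta^\theta dt$ is differentiable for every $\varphi\in C[0,T]$.

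*Definition 2:* A family of controls $u^\theta$ with $u^0=u$ is a **$C^k$ variation** of $u$ if $x^{u^\theta}(T)$ is differentiable for every $d$, every $C^k$ system on $\mathbb R^d$ and every fixed initial point.

Let $\mathcal A$ be the free associative algebra on letters $e_0,\dots,e_m$, let $\mathfrak g\subset\mathcal A$ be the free Lie algebra, and let $G$ be the group of exponentials of Lie series. We identify $u(t)$ with $\sum_j u_j(t)e_j$. The Chen series $S^u(t)\in G$ solves $\dot S^u=S^uu$, $S^u(0)=1$. Its coefficients are the iterated integrals of $u$.

The length $|b|$ of a formal bracket $b$ is its number of letters. Its *height* is defined by
$$h(e_j)=0,\qquad h([a,b])=1+\max\{h(a),h(b)\},$$
so that $|b|\le2^{h(b)}$. Replacing $e_j$ by $f_j$, with $[f_i,f_j]=Df_jf_i-Df_if_j$, gives a vector field $f_b$ that involves derivatives of order at most $h(b)$.

Order the formal brackets totally, so that smaller height comes first and $e_0<\dots<e_m$. The associated Hall set $\mathcal B$ contains the letters. It contains $[a,b]$ exactly when $a,b\in\mathcal B$, $a<b$, and either $b$ is a letter or $b=[b',b'']$ with $b'\le a$. We use three known facts, see [15], [17] and, for general Hall sets, [1, Section 2].

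**(F1)** $\mathcal B$ is a basis of $\mathfrak g$. The products $b^\alpha=b_1\cdots b_s$ with $b_1\ge\dots\ge b_s$ in $\mathcal B$ form a basis of $\mathcal A$. Here the multi-index $\alpha$ records multiplicities.

**(F2)** The elements of $G$ are, in a unique way, the products
$$g=\prod_{b\in\mathcal B}e^{\xi_b(g)b}=\sum_\alpha\frac{\xi^\alpha(g)}{\alpha!}\,b^\alpha,$$
with factors decreasing from left to right.

Thus the polynomials $P$ in the coordinates $\xi_b$ are exactly the finite linear combinations of coefficients of $g$. We write $P(g)=\langle P,g\rangle$ for the corresponding linear form. For $c\in\mathfrak g$ put
$$X_cP(g)=\langle P,gc\rangle,\qquad Y_cP(g)=\langle P,cg\rangle,$$
and $X_j=X_{e_j}$, $Y_j=Y_{e_j}$. These are the left and right invariant derivations. Each $X_c$ commutes with each $Y_{c'}$, and $X_{[c,c']}=[X_c,X_{c'}]$. The coefficient of $\xi^\alpha$ in $P$ is
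$$\langle P,b^\alpha\rangle/\alpha!=X_{b_1}\cdots X_{b_s}P(1)/\alpha!.\tag{1}$$
By homogeneity, $X_j\xi_b$ and $Y_j\xi_b$ contain only coordinates of length less than $|b|$.

**(F3)** Write $b\in\mathcal B$ as $[a_1,[a_2,\dots,[a_n,e_j]\dots]]$. Then $X_j\xi_b$ is a positive multiple of $\xi_{a_1}\cdots\xi_{a_n}$, and $X_i\xi_b=0$ for $i\ne j$.

For our order, $[a,b]\in\mathcal B$ implies $h([a,b])=h(b)+1$. Hence **the number $n$ in (F3) equals $h(b)$**. This is the reason for ordering by height.

Give $\xi_b$ the *weight* $w(b)=h(b)+1$, and let $w(\alpha)$ be the total weight of $\xi^\alpha$. Each weight is carried by finitely many monomials. Let $\mathcal F_n$ be the span of the monomials of weight at least $n$.

*Lemma 1:* The derivations $X_j$ and $Y_j$ map $\mathcal F_n$ into $\mathcal F_{n-1}$.

*Proof:* Let $\mathfrak m^n$ be the span of the monomials of ordinary degree at least $n$. Every derivation maps $\mathfrak m^n$ into $\mathfrak m^{n-1}$. For $n\ge1$ set
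$$\mathcal J_n=\{P: P(1)=0,\ X_jP\in\mathfrak m^{n-1}\text{ for all }j\}.$$
If $P\in\mathcal J_n$, induction on the bracket gives $X_bP\in\mathfrak m^{n-w(b)}$. Hence $X_{b_1}\cdots X_{b_s}P\in\mathfrak m^{n-w(b_s)-s+1}$. Since $w(b_s)+s-1\le w(\alpha)$, formula (1) shows that $\mathcal J_n\subset\mathcal F_n$.

By (F3), $X_j\xi_b\in\mathfrak m^{h(b)}\subset\mathcal F_{h(b)}$. If $h(b)\ge1$, then $Y_j\xi_b(1)=X_j\xi_b(1)=0$ and
$$X_iY_j\xi_b=Y_jX_i\xi_b\in\mathfrak m^{h(b)-1}.$$
So $Y_j\xi_b\in\mathcal J_{h(b)}\subset\mathcal F_{h(b)}$. For letters there is nothing to prove. The Leibniz rule concludes. ∎

*Definition 3:* Given controls $u,v$, set $g(t)=S^u(t)^{-1}S^v(t)$, $\xi_b(t)=\xi_b(g(t))$ and
$$r(t)=\max_{h(b)<k}|\xi_b(t)|^{1/w(b)},\qquad I=\int_0^Tr(t)^k\,dt,$$
$$D_k(u,v)=I+\sum_{h(b)<k}|\xi_b(T)|.$$
Here and below $b$ ranges over $\mathcal B$.

Since $\dot g=gv-ug$, every polynomial satisfies
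$$\frac d{dt}P(g(t))=(X_{v(t)}-Y_{u(t)})P(g(t)).\tag{2}$$
Each $\xi_b(\cdot)$ vanishes at $0$, and is bounded and Lipschitz uniformly in $u,v$.

*Remark 2:* The coordinates of $e_j$ and of $[e_i,e_j]$, $i<j$, are
$$y_j(t)=\int_0^t(v_j-u_j)\,ds,\qquad A_{ij}(t)=\int_0^t(y_iv_j-u_iy_j)\,ds.$$
Therefore, up to constants,
$$D_1\asymp|y(T)|+\int_0^T|y|\,dt,\qquad D_2\asymp|y(T)|+|A(T)|+\int_0^T\big(|y|^2+|A|\big)dt.$$
The regularity assumed in [5] corresponds to $k=2$.

*Lemma 2:* If $P\in\mathcal F_k$, then $\int_0^T|P(g)|dt\le C_PI$. If $P\in\mathcal F_{k+1}$, then the total variation and the supremum of $|P(g)|$ and of $P(g)$ are at most $C_PI$. Each $\xi_b(\cdot)$ tends uniformly to $0$ as $I\to0$.

*Proof:* A monomial in $\mathcal F_k$ either contains a coordinate of height at least $k$, or is bounded by a multiple of $r^k$. Let $h(b)\ge k$. By (2) and Lemma 1, $\dot\xi_b$ is a combination, with bounded coefficients, of such monomials in coordinates shorter than $b$. Induction on $|b|$ gives $\sup|\xi_b|\le C_bI$.

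The first assertion follows. The second follows from the first, (2), Lemma 1 and $P(1)=0$. Finally, each $\xi_b$ is uniformly Lipschitz and tends to $0$ in $L^1$, hence uniformly. ∎

## III. A TWO-SIDED ESTIMATE

We begin by expanding one trajectory around the other. Regard vector fields as differential operators, and put
$$c_\alpha=\frac1{\alpha!}f_{b_1}\cdots f_{b_s}\mathrm{Id}.$$
The field $f_{b_i}$ is differentiated at most $i-1$ times here. So, for $\alpha\ne0$, $c_\alpha$ is a polynomial in the derivatives of $f$ of order at most $w(\alpha)-1$. For a $C^k$ system we may thus define
$$Z(x,\xi)=x+\sum_{1\le w(\alpha)\le k}c_\alpha(x)\xi^\alpha,\qquad Z^+(x,\xi)=\sum_{w(\alpha)=k+1}c_\alpha(x)\xi^\alpha.$$
The map $Z$ is $C^1$ in $x$, and $Z^+$ is continuous.

Let $f^x_j$ be the Taylor polynomial of $f_j$ of degree $k$ at $x$. Let $\mathfrak g_k$ be the span of the $b\in\mathcal B$ with $h(b)\le k$, and let $\pi:\mathfrak g\to\mathfrak g_k$ be the projection along the other basis elements. We extend $b\mapsto f_b$ linearly to $\mathfrak g_k$.

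*Lemma 3:* For $u,v\in\mathbb R^{m+1}$, consider the polynomial in $\xi$
$$E=f_v^x(Z)-D_xZ\,f_u(x)-(X_v-Y_u)(Z+Z^+).$$
Its components belong to $\mathcal F_{k+1}$, and its linear part is
$$\sum_{h(b)\ge k}\xi_b\,f_{\pi[u,b]}(x).\tag{3}$$

*Proof:* The coefficients of $E$ are universal polynomials in $u$, $v$ and the $k$-jet of $f$ at $x$. We may therefore assume that $f$ is smooth.

Consider the formal series $F=\sum_\alpha c_\alpha(x)\xi^\alpha$. The map
$$\varphi\mapsto\sum_\alpha\frac{\xi^\alpha}{\alpha!}(f_{b_1}\cdots f_{b_s}\varphi)(x)$$
comes from a product of exponentials of derivations, so it is multiplicative. Hence it sends $\varphi$ to its Taylor series at $x$ evaluated at $F$. Right and left multiplication by $e_j$ then give the formal identities
$$X_jF=f_j(F),\qquad Y_jF=D_xF\,f_j(x).$$
The series $F-Z$ has weight at least $k+1$, and $F-Z-Z^+$ has weight at least $k+2$. By Lemma 1, modulo terms of weight at least $k+1$,
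$$f_v^x(Z)\equiv X_v(Z+Z^+),\qquad D_xZ\,f_u\equiv Y_u(Z+Z^+).$$
This proves the first assertion.

A linear term of $E$ must then involve some $\xi_b$ with $h(b)\ge k$, and this variable is absent from $Z$. By (1), its coefficient is
$$-\langle Z+Z^+,bv-ub\rangle=\langle Z+Z^+,[u,b]\rangle-\langle Z+Z^+,b(v-u)\rangle.$$
The first term on the right is $f_{\pi[u,b]}(x)$. The second vanishes, because each $be_j$ is a decreasing product of weight at least $k+2$. ∎

*Proposition 1:* For every $C^k$ system and all controls $u,v$,
$$|x^v(T)-x^u(T)|\le C\big(|x^v(0)-x^u(0)|+D_k(u,v)\big),$$
where $C$ also depends on $d$ and on a bound for $\|f\|_{C^k}$.

*Proof:* Put $x=x^u$, $z(t)=Z(x(t),\xi(t))$ and $\rho=x^v-z$. Then $|z-x|\le Cr$ and $\rho(0)=x^v(0)-x^u(0)$. By (2) and the definition of $E$,
$$\dot\rho=B\rho+\big(f_v(z)-f_v^x(z)\big)+E+\sum_{w(\alpha)=k+1}c_\alpha(x)\frac d{dt}\xi^\alpha,\tag{4}$$
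where $B(t)=\int_0^1Df_{v(t)}(z+s\rho)\,ds$ is bounded.

The Taylor remainder in (4) is at most $Cr^k$. By Lemmas 2 and 3, the last two terms have $L^1$ norm at most $CI$. Gronwall's lemma gives
$$\sup|\rho|\le C(|\rho(0)|+I).\tag{5}$$
It remains to note that $|z(T)-x(T)|\le C\sum_{h(b)<k}|\xi_b(T)|$. ∎

For the opposite inequality it suffices to use one dynamics and vary a running cost. Let $N$ be the number of $b\in\mathcal B$ with $|b|\le2^k$. The corresponding coordinates identify the free nilpotent group of step $2^k$ with $\mathbb R^N$. The group operations and the vector fields $X_j$ are polynomial there.

The image $\Gamma^u(t)\in\mathbb R^N$ of $S^u(t)$ solves $\dot\Gamma=X_u(\Gamma)$, $\Gamma(0)=0$. Its coordinate $z_0=\xi_{e_0}$ equals $t$. All these curves are uniformly Lipschitz and lie in a fixed cube $K$ centered at $0$. For functions $L=(L_0,\dots,L_m)$ on $\mathbb R^N$, define
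$$\Delta(L)=\int_0^T\big[L_{v(t)}(\Gamma^v(t))-L_{u(t)}(\Gamma^u(t))\big]dt,$$
$$\lambda(u,v)=\sup\{|\Delta(L)|:\|L\|_{C^k}\le1\}.$$

Cut off the $X_j$ outside $K$. Then $\Delta(L)$ is the last component of $x^v(T)-x^u(T)$ for the *test system* $f_j=(X_j,L_j)$ on $\mathbb R^{N+1}$, started at $0$. So Proposition 1 gives
$$\lambda(u,v)\le CD_k(u,v).\tag{6}$$
By mollification, $|\Delta(L)|\le C\lambda(u,v)\|L\|_{C^{k-1,1}}$. Only the values of $L$ on $K$ matter, so we use a fixed cutoff without mention.

*Lemma 4:* Let $n\ge1$. For multi-indices $\kappa\in\mathbb N^N$ with $|\kappa|<n$, let $\omega_\kappa$ be functions on $[0,T]$ whose suprema and Lipschitz constants are at most $C_1$. Assume that
$$\dot\omega_\kappa=\sum_i\omega_{\kappa+\mathbf 1_i}\,\dot\Gamma_i^u\quad\text{a.e., for }|\kappa|\le n-2.$$
Then there is $L\in C^{n-1,1}(\mathbb R^N)$, of norm at most $C_nC_1$, with $\partial^\kappa L(\Gamma^u(s))=\omega_\kappa(s)$ for all $s$ and all $|\kappa|<n$.

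*Proof:* Let $\Pi_s$ be the polynomial of degree less than $n$ with derivatives $\omega_\kappa(s)$ at $\Gamma^u(s)$. The differences $\omega_\kappa(t)-\partial^\kappa\Pi_s(\Gamma^u(t))$ vanish at $t=s$ and satisfy the same differential relations as the $\omega_\kappa$. By downward induction on $|\kappa|$, they are bounded by a multiple of
$$C_1|t-s|^{n-|\kappa|}\le C_1|\Gamma^u(t)-\Gamma^u(s)|^{n-|\kappa|}.$$
These are the compatibility conditions of Whitney's extension theorem in $C^{n-1,1}$. Its constant does not depend on the closed set, see [14, Ch. VI, Theorem 4]. ∎

The costs we need are built from the following polynomials. Fix $b$ with $|b|\le2^k$, and set
$$P_t(z)=\xi_b\big(\Gamma^u(t)^{-1}z\big),\qquad Q_{t,j}=X_jP_t.$$
Their degrees and coefficients are uniformly bounded. By left invariance and (F3),
$$|\partial^\kappa Q_{t,j}(z)|\le C|z-\Gamma^u(t)|^{\max\{h(b)-|\kappa|,\,0\}},\qquad z\in K.\tag{7}$$
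The function $\phi_t(s)=P_t(\Gamma^v(s))-P_t(\Gamma^u(s))$ satisfies
$$\phi_t(0)=0,\qquad\phi_t(t)=\xi_b(t),\qquad\phi_t'(s)=Q_{t,v(s)}(\Gamma^v(s))-Q_{t,u(s)}(\Gamma^u(s)).\tag{8}$$

*Proposition 2:* Let $\gamma(t)=|\Gamma^v(t)-\Gamma^u(t)|$. Then
$$\int_0^T\gamma^kdt+D_k(u,v)\le C\lambda(u,v).$$

*Proof:* Write $\lambda=\lambda(u,v)$.

*Step 1: the distance between the curves.* Let $\varrho$ be the regularized distance to $\Gamma^u([0,T])$, see [14, Ch. VI, Theorem 2]. It is comparable to the distance. Off the curve it is smooth, with $|\partial^\kappa\varrho|\le C_\kappa\varrho^{1-|\kappa|}$ and constants independent of the curve. So $\varrho^k$ is bounded in $C^{k-1,1}$ on a fixed neighborhood of $K$.

Since $z_0$ is time, for all $s,t$ we have
$$\gamma(t)\le|\Gamma^v(t)-\Gamma^u(s)|+C|t-s|\le C'|\Gamma^v(t)-\Gamma^u(s)|.$$
Thus $\gamma(t)\le C\varrho(\Gamma^v(t))$. Taking $L=(\varrho^k,0,\dots,0)$ gives $\int\gamma^k\le C\lambda$.

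*Step 2: the endpoint.* From now on fix $b$ with $h=h(b)<k$. By (8), $\xi_b(T)=\Delta(Q_{T,0},\dots,Q_{T,m})$. Hence $|\xi_b(T)|\le C\lambda$.

*Step 3: a covering.* By (7) and (8), $|\phi_t'(s)|\le C_0(|t-s|+\gamma(t))^h$. Define $\ell(t)\ge0$ by
$$|\xi_b(t)|=2^{h+1}C_0\,\ell(t)^{h+1}.$$
We must show that $\int\ell^k\le C\lambda$. By Step 1, it is enough to integrate over $\Omega=\{t:\ell(t)>\gamma(t)\}$.

For $t\in\Omega$ let $J_t=[t-\ell(t),t]$. On $J_t\cap[0,T]$,
$$|\phi_t(s)-\xi_b(t)|\le C_0(2\ell(t))^h\ell(t)=\tfrac12|\xi_b(t)|.\tag{9}$$
Since $\phi_t(0)=0$, this forces $J_t\subset\,]0,T]$.

By Vitali's lemma there are countably many disjoint intervals $J_{s_i}$, of lengths $\ell_i$, such that every $J_t$ meets some $J_{s_i}$ with $\ell(t)\le2\ell_i$. Therefore
$$\int_\Omega\ell^kdt\le5\cdot2^k\sum_i\ell_i^{k+1}.$$
It suffices to bound every finite part of this sum by $C\lambda$.

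*Step 4: a cost that detects the intervals.* Keep finitely many indices $i$. Choose smooth nonincreasing functions $\chi_i$, equal to $1$ on the left of $J_{s_i}$ and to $0$ on its right, with $|\chi_i^{(n)}|\le C\ell_i^{-n}$ for $n\le k$. Let $\sigma_i$ be the sign of $\xi_b(s_i)$, and put
$$W_j(z)=\sum_i\sigma_i\,\ell_i^{k-h}\,\chi_i(z_0)\,Q_{s_i,j}(z).$$
By (8), integration by parts and (9),
$$\Delta(W)=\sum_i\sigma_i\ell_i^{k-h}\int_{J_{s_i}}(-\chi_i')\,\phi_{s_i}\,ds\ge2^hC_0\sum_i\ell_i^{k+1}.\tag{10}$$

*Step 5: replacing $W$ by a cost of bounded norm.* We claim that the derivatives of $W_j$ of order at most $k$ are bounded by $C$ at each point $\Gamma^u(s)$.

The terms in which no derivative falls on a $\chi_i$ add up to at most $C\sum\ell_i^{k-h}\le C$, because $k-h\ge1$ and $\sum\ell_i\le T$. A term with $n\ge1$ derivatives on $\chi_i$ and $n'\le k-n$ derivatives on $Q_{s_i,j}$ occurs only if $s\in J_{s_i}$, hence for at most one $i$. By (7) it is at most $C\ell_i^{k-h}\ell_i^{-n}\ell_i^{h-n'}\le C$. This proves the claim.

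Lemma 4 now provides functions $L_j$, bounded by $C$ in $C^{k-1,1}$, with the same $(k-1)$-jets as $W_j$ along $\Gamma^u$. The points $\Gamma^u(s)$ and $\Gamma^v(s)$ lie in the hyperplane $z_0=s$. On this hyperplane $W_j$ is a polynomial with bounded degree and coefficients, again because $\sum\ell_i^{k-h}\le C$. Taylor's formula there gives
$$|(L_j-W_j)(\Gamma^v(s))|\le C\gamma(s)^k.$$
Hence $\Delta(W)\le\Delta(L)+C\int\gamma^k\le C\lambda$. Together with (10), this completes the proof. ∎

*Theorem 1:* **(Two-sided estimate).** Let $d\ge N+1$. There is $C=C(k,m,R,T,d)$ such that, for all controls $u,v$,
$$C^{-1}D_k(u,v)\le\sup|x^v(T)-x^u(T)|\le C\,D_k(u,v).$$
The supremum is over all systems on $\mathbb R^d$ with $\|f\|_{C^k}\le1$ and all common initial points. The upper bound holds for every $d$.

*Proof:* The upper bound is Proposition 1. The lower bound follows from Proposition 2 once the test systems are normalized.

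Multiplying the fields $X_j$ by $\varepsilon\le1$ transforms $\Gamma^u$ by the linear dilation $\Lambda:\xi_b\mapsto\varepsilon^{|b|}\xi_b$. Fix $\varepsilon$ and then $\varepsilon'$ small enough. The system $(\varepsilon X_j,\varepsilon'L_j\circ\Lambda^{-1})$ then has norm at most $1$ whenever $\|L\|_{C^k}\le1$, and its last component produces $\varepsilon'\Delta(L)$. For larger $d$, add constant coordinates. ∎

## IV. CHARACTERIZATION OF VARIATIONS

For a family $u^\theta$ with $u^0=u$, we write $\xi_b^\theta$, $\Delta^\theta$ and $\gamma^\theta$ for the objects associated with the pair $(u,u^\theta)$. We also introduce the finite set
$$\mathcal H=\{b\in\mathcal B:h(b)\ge k,\ |b|\le2^k\}.$$
It contains all the $b$ of height $k$, and all the $b$ that contribute to (3).

*Theorem 2:* **(Characterization).** The following are equivalent.

- **(a)** $u^\theta$ is a $C^k$ variation of $u$.
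- **(b)** $D_k(u,u^\theta)=O(|\theta|)$, and every iterated integral of $u^\theta$ over $[0,T]$ is differentiable.
- **(c)** $D_k(u,u^\theta)=O(|\theta|)$, the numbers $\xi_b^\theta(T)$ with $h(b)<k$ are differentiable, and the functions $\dot\xi_b^\theta$ with $b\in\mathcal H$ are weak\* differentiable.

Assume that these conditions hold. Let the numbers $\eta_b^\theta$ and the Radon measures $\mu_b^\theta$ be the derivatives in (c) in the direction $\theta$. Define a $\mathfrak g_k$-valued Radon measure $\beta^\theta=\sum_{h(b)\le k}\beta_b^\theta\,b$, linear in $\theta$, by
$$\beta^\theta=\sum_{h(b)<k}\eta_b^\theta\,b\,\delta_T+\sum_{h(b)=k}b\,\mu_b^\theta+\sum_{b\in\mathcal H}\mu_b^\theta([0,t])\,\pi[u(t),b]\,dt,\tag{11}$$
where $\delta_T$ is the Dirac mass at $T$. Then, for every $C^k$ system and every differentiable family of initial points $p^\theta$ with differential $p'$, the endpoint is differentiable. Its derivative in the direction $\theta$ is
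$$M(T,0)\,p'\theta+\sum_{h(b)\le k}\int_{[0,T]}M(T,t)f_b(x^u(t))\,d\beta_b^\theta(t).\tag{12}$$

*Proof:* We use an elementary fact twice. If linear forms $\Lambda^\theta$ on a normed space have norms $O(|\theta|)$, then the vectors on which $\Lambda^\theta$ is differentiable form a closed subspace.

*(a) implies (b).* Iterated integrals are endpoints of linear systems, which can be cut off outside a bounded set. So they are differentiable. Applying (a) to the test systems shows that $\Delta^\theta(L)/|\theta|$ is bounded for each $L$ of finite $C^k$ norm. The Banach–Steinhaus theorem gives $\lambda(u,u^\theta)=O(|\theta|)$, and Proposition 2 applies.

*(b) implies (c).* Every $\xi_b^\theta(T)$ is an affine function of finitely many iterated integrals of $u^\theta$, so it is differentiable. The same holds for $\Delta^\theta(L)$ when $L$ is polynomial. Polynomials are dense in $C^k$ on cubes. By (6), $\Delta^\theta(L)$ is therefore differentiable for every $L$ of class $C^k$.

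Fix $b\in\mathcal H$ and $\sigma\in C[0,T]$, and define the polynomials $W_{s,j}=\int_s^T\sigma(t)Q_{t,j}\,dt$. With $v=u^\theta$, formula (8) and Fubini's theorem give
$$\int_0^T\sigma\xi_b^\theta\,dt=\int_0^T\big[W_{s,v(s)}(\Gamma^v(s))-W_{s,u(s)}(\Gamma^u(s))\big]ds.$$
By (7), the derivatives of $Q_{s,j}$ of order less than $k$ vanish at $\Gamma^u(s)$. So the functions $\omega_\kappa(s)=\partial^\kappa W_{s,j}(\Gamma^u(s))$, $|\kappa|\le k$, satisfy the hypotheses of Lemma 4 with $n=k+1$. We obtain $L_j\in C^{k,1}$, independent of $\theta$, with the same $k$-jet as $W_{s,j}$ at $\Gamma^u(s)$ for every $s$. Consequently
$$\int_0^T\sigma\xi_b^\theta\,dt=\Delta^\theta(L)+O\Big(\int_0^T(\gamma^\theta)^{k+1}dt\Big).$$

By Proposition 2 and (6), $\int(\gamma^\theta)^k=O(|\theta|)$. The functions $\gamma^\theta$ are uniformly Lipschitz, so they tend uniformly to $0$, and the error is $o(|\theta|)$. Thus $\int\sigma\xi_b^\theta$ is differentiable.

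Integration by parts shows that $\int\varphi\dot\xi_b^\theta$ is differentiable for $\varphi\in C^1$. By Lemma 2, $\|\dot\xi_b^\theta\|_{L^1}=O(|\theta|)$, so the conclusion extends to continuous $\varphi$.

*(c) implies (12), and hence (a).* The bound $\|\dot\xi_b^\theta\|_{L^1}=O(|\theta|)$ from Lemma 2 shows that the $\mu_b^\theta$ are Radon measures. Expression (12) is linear in $\theta$. It is therefore enough to compute the limit of the difference quotients along a sequence $\theta\to0$ with $\theta/\delta\to\bar\theta$, where $\delta=|\theta|$.

Use the notation of Proposition 1 with $v=u^\theta$. First,
$$\frac{z(T)-x(T)}\delta\longrightarrow\sum_{h(b)<k}\eta_b^{\bar\theta}f_b(x(T)).$$
This accounts for the first sum in (11).

By Lemma 2 and (5), $z\to x$ and $\rho\to0$ uniformly. Also $v\to u$ weak\* in $L^\infty$, since the primitives $y_j$ tend to $0$. Hence $B\to Df_u(x)$ weak\* in $L^\infty$. By the Arzelà–Ascoli theorem, the fundamental matrix of $B$ converges uniformly to $M$.

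The forcing terms in (4) are $O(\delta)$ in $L^1$. So, up to $o(\delta)$, we may compute $\rho(T)$ by variation of constants with $M$. The initial value $\rho(0)$ gives the first term of (12). The forcing terms contribute as follows.

1) The Taylor remainder is $o(\delta)$ in $L^1$, because $D^kf$ is uniformly continuous near the reference trajectory.

2) Every nonlinear monomial in $\mathcal F_{k+1}$ is $o(\delta)$ in $L^1$. Indeed, if it has a factor of height at least $k$, that factor is uniformly $O(\delta)$ and another factor tends uniformly to $0$. Otherwise the monomial is bounded by a multiple of $r^{k+1}$. So only the linear part (3) of $E$ matters.

3) Let $\xi^\alpha$ be nonlinear, of weight exactly $k+1$. All its factors have height less than $k$, so $\xi^\alpha(T)=O(\delta^2)$, while $\xi^\alpha(0)=0$. By 2) and integration by parts, $\delta^{-1}\frac d{dt}\xi^\alpha$ tends to $0$ against $C^1$ functions. It is bounded in $L^1$ by Lemma 2, so it also tends to $0$ against the continuous function $M(T,t)c_\alpha(x(t))$.

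4) The remaining terms of the last sum in (4) are $f_b(x)\dot\xi_b^\theta$ with $h(b)=k$. They give the second sum in (11).

5) For $b\in\mathcal H$ and $\sigma\in L^\infty$,
$$\frac1\delta\int_0^T\sigma\xi_b^\theta\,dt=\frac1\delta\int_0^T\Big(\int_t^T\sigma\Big)\dot\xi_b^\theta\,dt\longrightarrow\int_0^T\sigma(t)\,\mu_b^{\bar\theta}([0,t])\,dt.$$
Applied to (3), this gives the third sum in (11). ∎

*Corollary 1:* Let $u^p$ be controls indexed by an open subset of $\mathbb R^l$, with $D_k(u^p,u^{\tilde p})\le c|p-\tilde p|$ for some $c$. Then, for almost every $p$, the family $\theta\mapsto u^{p+\theta}$ is a $C^k$ variation of $u^p$.

*Proof:* The countably many iterated integrals are Lipschitz in $p$ by Proposition 1. Apply Rademacher's theorem and (b). ∎

*Remark 3:* A weak\* differentiable family of controls is a $C^1$ variation, in agreement with [12]. Indeed $\|u^\theta-u\|_{L^1}=O(|\theta|)$, and (c) is immediate from Remark 2.

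The converse fails. Let $\bar u$ be any control defined on $\mathbb R$, and let $u^p(t)=\bar u(t-p)$. By Remark 2, $D_1(u^p,u^{\tilde p})\le C|p-\tilde p|$. So this family is a $C^1$ variation at almost every delay $p$. Its difference quotients are bounded in $L^1$ only if $u^p$ has essentially bounded variation on $]0,T[$.

*Remark 4:* The class of $C^k$ variations grows strictly with $k$, and brackets of height $k$ do occur. Let $k\ge2$, $m=1$, $u=(1,0)$ and $0<t_*<T$. Take $\varphi\in C_c^\infty(\mathbb R)$ with integral $1$, and set
$$\theta=\tau^{2k+1},\qquad u_1^\theta(t)=\tau^k\varphi^{(k)}\big((t-t_*)/\tau\big),\qquad\tau>0.$$
The error in linearizing the endpoint is $O(\|u_1^\theta\|_{L^1}^2)=o(\theta)$. The linear term is $\int Hu_1^\theta\,dt$, where $H(t)=M(T,t)f_1(x^u(t))$ is of class $C^k$. So this is a $C^k$ variation, with derivative
$$(-1)^kH^{(k)}(t_*)=(-1)^kM(T,t_*)\,\mathrm{ad}_{f_0}^kf_1(x^u(t_*)).$$
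It is not a $C^{k-1}$ variation. Otherwise the Banach–Steinhaus theorem, applied to the systems $\dot x_0=1$, $\dot x_1=u_1H(x_0)$, would bound $|H^{(k)}(t_*)|$ by a multiple of $\|H\|_{C^{k-1}}$ for all smooth compactly supported $H$.

*Remark 5:* For $k=2$, only brackets of length at most three occur in (12), although $\mathfrak g_2$ contains brackets $b$ of length four. For such $b$, the right side of (2) with $P=\xi_b$ is homogeneous of length three. Its nonlinear terms have weight three, so they are negligible by item 2) of the proof. As in Lemma 3, its linear part is $-\sum_{|a|=3}\xi_a\langle\xi_b,[u,a]\rangle$. Hence the $b$-components of the last two sums in (11) cancel.

## V. NECESSARY PRINCIPLE

Consider the hybrid problem of [5], with the sequence of locations and the times $t_0<\dots<t_\nu$ frozen at those of a candidate trajectory. On $[t_{i-1},t_i]$ the state $x_i\in\mathbb R^{d_i}$ obeys $\dot x_i=f^i_{u^i}(x_i)$, and the Lagrangian is $L^i_{u^i}(x_i)$. We assume that the fields $\hat f_j^i=(f_j^i,L_j^i)$ form a $C^k$ system on $\mathbb R^{d_i+1}$.

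Write $p_i=x_i(t_{i-1})$ and $\tilde p_i=x_i(t_i)$. The constraints are
$$p_1\in\mathcal N_{in},\qquad\tilde p_\nu\in\mathcal N_{fin},\qquad u^1\in\mathcal U_1,$$
$$(\tilde p_i,p_{i+1})\in\mathcal S_i,\qquad u^{i+1}\in\mathcal U_{i+1}(\tilde p_i,p_{i+1})\qquad(i<\nu).\tag{13}$$
The sets of points are arbitrary, and so are the sets of controls (in the sense of Definition 1). The cost is the sum of the Lagrangian integrals and of a $C^1$ function $\Phi(p_1,\tilde p_1,\dots,p_\nu,\tilde p_\nu)$, which collects the switching and endpoint costs.

An *adjoint pair* $(\psi,\psi_0)$ along a trajectory consists of a number $\psi_0\ge0$ and solutions of
$$\dot\psi_i=-\psi_iDf^i_{u^i}(x_i)+\psi_0DL^i_{u^i}(x_i).$$
For $h(b)\le k$ it defines the continuous functions $H_{i,b}(t)=(\psi_i(t),-\psi_0)\cdot\hat f_b^i(x_i(t))$.

*Definition 4:* A **$C^k$ map of variations** of a trajectory $\mathbf X$ is a family $(p_i^\theta,\tilde p_i^\theta,u^{i,\theta})_{i=1}^\nu$ such that:

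1) it reduces to the data of $\mathbf X$ at $\theta=0$, and satisfies all the constraints (13) for every $\theta$;
2) $p_i^\theta$ and $\tilde p_i^\theta$ are continuous in $\theta$ and differentiable;
3) $u^{i,\theta}$ is weak\* continuous in $\theta$ with values in $L^\infty$, and is a $C^k$ variation on $[t_{i-1},t_i]$.

We denote by $\beta_{i,b}^\theta$ the measures (11) of the $i$-th family. The arc issuing from $p_i^\theta$ is not required to end at $\tilde p_i^\theta$.

*Theorem 3:* **(Necessary principle with brackets).** Let $\mathbf X$ be optimal. For every $C^k$ map of variations of $\mathbf X$ there is a nonzero adjoint pair such that, for all $\theta\in\Theta$,
$$\sum_{i=1}^\nu\Big[\psi_i(t_{i-1})\cdot p_i'\theta-\psi_i(t_i)\cdot\tilde p_i'\theta+\sum_{h(b)\le k}\int_{[t_{i-1},t_i]}H_{i,b}\,d\beta_{i,b}^\theta\Big]\le\psi_0\,\Phi'\theta.\tag{14}$$
Primes denote differentials with respect to $\theta$ at $0$.

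*Proof:* Let $x_i^\theta$ start at $p_i^\theta$ with control $u^{i,\theta}$, and let $\mathcal E(\theta)=(x_i^\theta(t_i)-\tilde p_i^\theta)_i$. Let $\mathcal C(\theta)$ be the Lagrangian cost of these arcs plus $\Phi(p^\theta,\tilde p^\theta)$. Both maps are continuous, by Proposition 1 with $k=1$ and Remark 2. Both are differentiable, by Theorem 2. If $\mathcal E(\theta)=0$, the arcs form an admissible trajectory, so $\mathcal C(\theta)\ge\mathcal C(0)$.

We apply the classical fixed point argument, see [8], to
$$\Psi(\theta,s)=\big(\mathcal E(\theta),\ \mathcal C(\theta)-\mathcal C(0)+s\big),\qquad s\ge0.$$
Suppose that the convex cone $\Psi'(\Theta\times\mathbb R^+)$ is the whole space. Choosing preimages of the coordinate vectors and of their opposites, we get a continuous, positively homogeneous right inverse $\varsigma$ of $\Psi'$ with values in $\Theta\times\mathbb R^+$. Then $\Psi(\varsigma(y))=y+o(|y|)$. By Brouwer's theorem, $\Psi$ takes a value $(0,-\varepsilon)$ with $\varepsilon>0$, which contradicts optimality.

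So the cone lies in a half-space. There is a nonzero $(\zeta_1,\dots,\zeta_\nu,\psi_0)$ with $\psi_0\ge0$ and
$$\zeta\cdot\mathcal E'\theta-\psi_0\,\mathcal C'\theta\le0\qquad\text{on }\Theta.$$
Solve the adjoint equations with $\psi_i(t_i)=\zeta_i$. Then $(\psi_i(t),-\psi_0)=(\zeta_i,-\psi_0)\hat M_i(t_i,t)$, where $\hat M_i$ is the fundamental matrix for $\hat f^i$. Substituting (12) gives (14). ∎

*Remark 6:* By Theorem 2, inequality (14) covers every family of controls that gives differentiable endpoints for all $C^k$ control-affine data, subject to the admissibility and continuity requirements of Definition 4. Theorem 3 concerns one map at a time. We make no claim about cones assembled from different maps, which also appear in the statement of HNP.

*Example 1:* Take two locations, on $[0,1]$ and $[1,2]$. In the first, $\dot x=\omega$ with $\omega\in[0,1/16]$, $x(0)=0$, and the Lagrangian is $\omega/2$. In the second, the state $(\mathsf x_1,\mathsf x_2)$ starts at the origin and obeys $\dot{\mathsf x}_j=u_j$. The Lagrangian is $\mathsf x_2u_1$, the final point is free, and $\Phi=0$.

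If the first location is left at the point $p$, only one control $v^p$ is allowed in the second. It takes the values $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, each for a time $\sqrt p$, and then vanishes. The total cost is $-p/2$, so the zero trajectory is not optimal.

For a map of variations in the sense of [5], with parameter $\delta$ along a ray, weak\* convergence forces $\|v^p\|_{L^1}=4\sqrt p=O(\delta)$. So $p=O(\delta^2)$, and the descent is invisible at first order.

On the other hand, Remark 2 and condition (c) show that $v^p$ is a $C^1$ variation, with
$$\beta^p=p\,\big([e_1,e_2]-2[e_0,e_1]-2[e_0,e_2]\big)\,\delta_1.$$
Here $\hat f_0=0$ and $[\hat f_1,\hat f_2]=(0,0,-1)$, so this measure contributes $p\,\psi_0$ to (14).

Take $\theta=(\theta_1,\theta_2,\theta_3)\in\mathbb R^+\times\mathbb R^+\times\mathbb R^2$. Use $\omega\equiv\theta_1$ and $\tilde p_1=\theta_2$ in the first location, and $v^{\theta_2}$ and $\tilde p_2=\theta_3$ in the second. The adjoint covectors are constant along the zero trajectory, and (14) reads
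$$\theta_1(\psi_1-\psi_0/2)+\theta_2(\psi_0-\psi_1)-\psi_2\cdot\theta_3\le0.$$
Thus $\psi_2=0$ and $0\le\psi_0\le\psi_1\le\psi_0/2$. The adjoint pair vanishes, and Theorem 3 excludes the zero trajectory.
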